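\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Multiplicative Complexity of Generating\\ a Quaternion Jacobi Rotation from Two Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine, up to an additive constant, the cost of generating the rotation in the one-sided Jacobi method of Ma and Bai for the quaternion singular value decomposition. We count real multiplications, divisions and square roots, while additions, comparisons and multiplications by fixed constants are free. For two columns of length $m\ge2$, the cost $48m+O(1)$ of their routine is reduced to at most $8m+21$, and every algorithm that receives only the two columns is shown to cost at least $8m-8$ in the worst case. The lower bound comes from the inertia of a Koszul matrix, which reduces to the spectrum of the Petersen graph. The inner product of the columns is cheaper for large $m$, since a sum of two quaternion products can be computed with $15$ multiplications. Bounds on the cost of applying the rotation are also given.
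\end{abstract}

\noindent{\bf Keywords.} Quaternion matrix; one-sided Jacobi method; multiplicative complexity; lower bound; Koszul flattening; inertia

\medskip
\noindent{\bf AMS subject classifications.} 65F15, 65Y20, 68Q17, 15B33, 15A69

\section{Introduction}\label{sec1}

Every quaternion matrix has a singular value decomposition (SVD) \cite{zhang}, and this decomposition is used in vector-sensor signal processing \cite{lm} and color image compression \cite{mb}. It can be computed by bidiagonalization \cite{sl} or by a Jacobi method \cite{ls}. In \cite{mb}, Ma and Bai gave a structure-preserving one-sided Jacobi method that works entirely in real arithmetic. Each step generates a rotation from two columns of length $m$ and applies it to them. The generating routine \cite[Algorithm 3.5]{mb} is stated to take $96m+30$ operations, and it contains $48m+O(1)$ multiplications. We ask how far the number of multiplications can be reduced.

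Several exact counts are known for operations on single quaternions. Howell and Lafon \cite{hl} and de Groote \cite{dg} showed that the bilinear complexity of a quaternion product is $8$, and Lysikov \cite{ly} extended this to non-split quaternion algebras in characteristic different from $2$. In \cite{bkl}, Bl\"aser, Kirrinnis and Lauer proved that inverting a quaternion takes exactly $8$ multiplications and divisions. Recent bounds for the octonion product are given in \cite{jain}. For the Jacobi rotation, the quaternion product algorithm yields $12m+O(1)$ multiplications: $8m$ for the inner product of the columns and $4m$ for the difference of their squared norms. We know of no better published count, and of no published lower bound for the rotation itself.

In this paper, we show that the optimal count is $8m+O(1)$ when the two columns are the only input and linear operations with fixed coefficients are free. The upper bound uses an identity that gives the inner product and the difference of the squared norms from the same $16$ squares per row. The lower bound allows commutativity, divisions, square roots and branching. Its main tool is the Koszul flattening of Landsberg and Ottaviani \cite{lo}, which generalizes an argument of Strassen \cite{st83}. The rank of this matrix gives only $20m/3$, and we obtain $8m$ by counting its positive eigenvalues. The idea of bounding real decompositions through an associated quadratic form is familiar from catalecticant matrices \cite{rez}. We also compute the inner product alone with $15\lceil m/2\rceil$ multiplications. Thus no lower bound for the inner product can imply our bound for the rotation in this model.

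The paper has four further sections. In section \ref{sec2} we fix the notation and the model of computation. In section \ref{sec3} we give the new algorithm and prove the matching lower bound. In section \ref{sec4} we study the inner product and the column update, for which our bounds do not match. Section \ref{sec5} contains the conclusions.

\section{Preliminaries}\label{sec2}

In this section, we describe the rotation and the class of algorithms under consideration.

We identify the quaternions $\HH$ with $\R^4$ by the basis $(e_0,e_1,e_2,e_3)=(1,i,j,k)$. The Euclidean inner product is $\langle x,y\rangle=\re(\bar xy)$, and $\im x=x-\re x$. The entrywise product in $\R^4$ is written $x\circ y$, and $x^{\circ2}=x\circ x$. For a real symmetric matrix $M$, let $n_+(M)$ be the number of its positive eigenvalues. This is the largest dimension of a subspace on which $M$ is positive definite, and $n_+(M+M')\le n_+(M)+n_+(M')$.

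Let $x,y\in\HH^m$ be the two pivot columns. We regard $z=(x,y)$ as a vector in $\R^{8m}$ and define five quadratic forms $h=(h_0,\ldots,h_4)$ by
\begin{equation}\label{eq:h}
h_0+h_1i+h_2j+h_3k=2x^*y,\qquad h_4=\|y\|^2-\|x\|^2 .
\end{equation}
A Jacobi step replaces $[x,y]$ by
\begin{equation}\label{eq:update}
[x,y]\,G=[cx-y\bar s,\ xs+cy],\qquad G=\begin{bmatrix}c&s\\-\bar s&c\end{bmatrix}.
\end{equation}
In \cite[Theorem 3.1 and Algorithm 3.5]{mb}, $(c,s)=(1,0)$ if $x^*y=0$. Otherwise $c=\cos\theta$ and $s=\sin\theta\cdot x^*y/|x^*y|$, where $\cot2\theta=h_4/(2|x^*y|)$ and $-\pi/4<\theta\le\pi/4$. Hence, for $h\ne0$,
\begin{equation}\label{eq:cs}
c=\sqrt{\frac12\Big(1+\frac{|h_4|}{\|h\|}\Big)},\qquad
s=\pm\frac{h_0+h_1i+h_2j+h_3k}{2c\,\|h\|},
\end{equation}
with the plus sign if $h_4\ge0$ and the minus sign if $h_4<0$.

We have $h_a(z)=z^TC_az$, where the real symmetric matrices $C_a$ of order $8m$ act by
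\[
C_a(x,y)=(y\bar e_a,\ xe_a)\quad(0\le a\le3),\qquad C_4(x,y)=(-x,y).
\]

\begin{lemma}\label{lem:cliff}
We have $C_aC_b+C_bC_a=2\delta_{ab}I$ and $C_0C_1C_2C_3C_4=I$.
\end{lemma}
\begin{proof}
For $a,b\le3$, we have $C_aC_b(x,y)=(xe_b\bar e_a,\ y\bar e_be_a)$, which gives the first relation. The cases involving $C_4$ are immediate. Moreover, $C_0C_1(x,y)=(xi,-yi)$ and $C_2C_3(x,y)=(xi,yi)$, so that $C_0C_1C_2C_3=C_4$.
\end{proof}

Next, we specify the model. It is the usual nonscalar model \cite{bcs}, with square roots and branching included. An \emph{algorithm} is a finite tree with input $z\in\R^{8m}$. An \emph{operand} is an affine combination, with fixed real coefficients, of the entries of $z$ and the results obtained earlier on the path. An internal node either branches on the sign ($<0$, $=0$, $>0$) of an operand, or produces one of the results
\[
fg,\qquad f/g\quad(g\ne0),\qquad \sqrt g\quad(g\ge0)
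\]
from operands $f,g$. A leaf returns a list of operands. The \emph{cost} on an input is the number of results produced along its path.

A nonempty open set $\Omega\subset\R^{8m}$ is called \emph{regular} if all its points follow the same path, and every operand used on this path is either identically zero or nowhere zero on $\Omega$. All operands are then smooth on $\Omega$. Regular sets exist, because at each node a continuous operand either vanishes identically or has a constant nonzero sign on a smaller open set.

Finally, we need a form of Strassen's Taylor expansion argument \cite{st73}. We write $dg$ and $d^2g$ for the first and second differentials of $g$, viewed as a linear form and a quadratic form.

\begin{lemma}\label{lem:hess}
Suppose that an algorithm has cost $L$ on a regular set $\Omega$, and let $z\in\Omega$. Then there are $L$ quadratic forms, each a product of two real linear forms, whose span contains $d^2g(z)$ for every operand $g$ on the path.
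\end{lemma}
\begin{proof}
The inputs and the constants have zero second differential. A result with an identically zero operand is identically zero. For the other results $p=fg$, $p=f/g$ and $p=\sqrt g$ we have, respectively,
\[
d^2p=f\,d^2g+g\,d^2f+2\,df\,dg,\qquad
g\,d^2p=d^2f-p\,d^2g-2\,dp\,dg,\qquad
2p\,d^2p=d^2g-2\,dp\,dp .
\]
The factors on the left are nonzero at $z$. Thus each result adds at most one product to the span.
\end{proof}

\section{Optimal generation of the Jacobi rotation}\label{sec3}

In this section, we construct an algorithm of cost $8m+O(1)$ for $(c,s)$ and show that the coefficient $8$ is optimal.

Let $\sigma=1+i+j+k$ and
\[
\chi_0=(1,1,1,1)^T,\quad \chi_1=(1,1,-1,-1)^T,\quad \chi_2=(1,-1,1,-1)^T,\quad \chi_3=(1,-1,-1,1)^T .
\]
For $U_\pm,V_\pm\in\R^4$, define the linear map $\Phi(U_+,U_-,V_+,V_-)\in\R^5$ by
\begin{align*}
\Phi_0&=\tfrac14\chi_0^T(V_+-V_-+U_+-U_-),\\
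\Phi_a&=\tfrac14\chi_a^T(V_+-V_--U_++U_-),\qquad a=1,2,3,\\
\Phi_4&=\tfrac16\chi_0^T(U_++U_--V_+-V_-).
\end{align*}
The following theorem expresses both $h$ and $-h$, for one row, by $16$ squares with the same coefficients.

\begin{theorem}\label{thm:16}
For $x,y\in\HH$, let
\begin{equation}\label{eq:uv}
u_\pm=x\pm\sigma y,\qquad v_\pm=y\pm\sigma x,\qquad
\tilde u_\pm=2x\mp\tfrac12\sigma y,\qquad \tilde v_\pm=2y\mp\tfrac12\sigma x .
\end{equation}
Then
\[
\Phi(u_+^{\circ2},u_-^{\circ2},v_+^{\circ2},v_-^{\circ2})=h(x,y),\qquad
\Phi(\tilde u_+^{\circ2},\tilde u_-^{\circ2},\tilde v_+^{\circ2},\tilde v_-^{\circ2})=-h(x,y).
\]
\end{theorem}
\begin{proof}
Left multiplication by $\sigma$ has the matrix $I+N$, where
\[
N=(N_{\mu\nu})_{\mu,\nu=0}^3=\begin{bmatrix}0&-1&-1&-1\\1&0&-1&1\\1&1&0&-1\\1&-1&1&0\end{bmatrix}=-N^T .
\]
We have $u_+^{\circ2}-u_-^{\circ2}=4x\circ(\sigma y)$ and $v_+^{\circ2}-v_-^{\circ2}=4y\circ(\sigma x)$. Therefore $\Phi_0=2\langle x,y\rangle=h_0$, and
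\[
\Phi_a=-\sum_{\mu,\nu}(\chi_{a\mu}+\chi_{a\nu})N_{\mu\nu}x_\mu y_\nu,\qquad a=1,2,3.
\]
Written out, these are
\begin{align*}
\Phi_1&=2(x_0y_1-x_1y_0-x_2y_3+x_3y_2),\\
\Phi_2&=2(x_0y_2-x_2y_0+x_1y_3-x_3y_1),\\
\Phi_3&=2(x_0y_3-x_3y_0-x_1y_2+x_2y_1),
\end{align*}
which are the imaginary components of $2\bar xy$. Since $|\sigma|=2$,
\[
6\Phi_4=2(|x|^2+4|y|^2)-2(|y|^2+4|x|^2)=6h_4 .
\]
For the second identity, $\tilde u_+^{\circ2}-\tilde u_-^{\circ2}=-4x\circ(\sigma y)$ and $\tilde v_+^{\circ2}-\tilde v_-^{\circ2}=-4y\circ(\sigma x)$, while $6\Phi_4=2(4|x|^2+|y|^2)-2(4|y|^2+|x|^2)=-6h_4$.
\end{proof}

We apply the first identity to one row and the second to another. After subtraction, each pair of squares becomes a single product. As in Winograd's inner product algorithm \cite{wi}, this uses commutativity and mixes entries from two rows.

\begin{algorithm}\label{alg:new}
The input is $x,y\in\HH^m$, and the output is the pair $(c,s)$ of section \ref{sec2}.
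\begin{tabbing}
\quad\=\qquad\=\kill
\>Append a zero row if $m$ is odd, and set $U_\pm=V_\pm=0\in\R^4$\\
\>{\bf for} $l=1:\lceil m/2\rceil$\\
\>\>Use \eqref{eq:uv} to form $u_\pm,v_\pm$ from row $2l-1$ and $\tilde u_\pm,\tilde v_\pm$ from row $2l$\\
\>\>$U_\pm=U_\pm+(u_\pm+\tilde u_\pm)\circ(u_\pm-\tilde u_\pm)$\\
\>\>$V_\pm=V_\pm+(v_\pm+\tilde v_\pm)\circ(v_\pm-\tilde v_\pm)$\\
\>{\bf end}\\
\>$h=\Phi(U_+,U_-,V_+,V_-)$\\
\>{\bf if} $h=0$, set $(c,s)=(1,0)$, {\bf else} evaluate \eqref{eq:cs}, {\bf end}
\end{tabbing}
\end{algorithm}

The loop costs $16\lceil m/2\rceil$, and its only constant factors are $\pm1$, $2$ and $1/2$. Formula \eqref{eq:cs} costs $13$: six operations for $\|h\|$, two for $c$, and five for $s$.

\begin{example}
Let $x=(1,j)^T$ and $y=(i,2)^T$. The loop gives
\[
U_+=(-1,0,0,0)^T,\quad U_-=(3,0,-8,0)^T,\quad V_+=\tfrac14(-77,15,3,3)^T,\quad V_-=\tfrac14(-45,-1,3,3)^T .
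\]
Then $h=(0,2,-4,0,3)$, in agreement with $x^*y=i-2j$ and $\|y\|^2-\|x\|^2=3$.
\end{example}

We now turn to the lower bound. We first treat quadratic forms, in a version that tolerates a perturbation and a restriction to a subspace. Both will be needed later.

\begin{theorem}\label{thm:inertia}
Let $Q_0,\ldots,Q_4$ be real symmetric matrices of order $8m$ with $\|Q_a-C_a\|_2<1/3$, and let $T\subset\R^{8m}$ be a subspace of codimension $\kappa$. Suppose that the five forms $z^TQ_az$, restricted to $T$, lie in the span of $L$ products of two real linear forms. Then
\[
6L\ge48m-10\kappa .
\]
\end{theorem}
\begin{proof}
For five symmetric matrices $Q=(Q_0,\ldots,Q_4)$ of the same order, we define the Koszul matrix $K(Q)$. It has $10\times10$ blocks, indexed by the pairs $a<b$ in $\{0,\ldots,4\}$:
\[
K(Q)_{ab,a'b'}=
\begin{cases}
-\operatorname{sgn}(a,b,a',b',d)\,Q_d,&\text{if }\{a,b,a',b',d\}=\{0,\ldots,4\},\\
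0,&\text{if the two pairs intersect}.
\end{cases}
\]
Interchanging the two pairs is an even permutation, so $K(Q)$ is symmetric. It depends linearly on $Q$.

We first compute the spectrum of $K(C)$. By Lemma \ref{lem:cliff}, its nonzero blocks are $-C_aC_bC_{a'}C_{b'}$. Let $D$ be the orthogonal block diagonal matrix with blocks $C_aC_b$. For disjoint pairs,
\[
(D^TK(C)D)_{ab,a'b'}=-(C_aC_b)^T\,C_aC_bC_{a'}C_{b'}\,(C_{a'}C_{b'})=-(C_{a'}C_{b'})^2=I .
\]
Thus $D^TK(C)D=P\otimes I_{8m}$, where $P$ is the adjacency matrix of the graph in which two pairs are joined when they are disjoint. This is the Petersen graph, whose eigenvalues are $3$, $1$ and $-2$, with multiplicities $1$, $5$ and $4$. Hence $K(C)$ has $48m$ eigenvalues that are at least $1$.

Each block row has at most three nonzero blocks, so $\|K(Q)-K(C)\|_2\le3\max_a\|Q_a-C_a\|_2<1$. It follows that $n_+(K(Q))\ge48m$. Let $Q_a'$ represent the restriction of $Q_a$ to $T$. Then $K(Q')$ represents the restriction of $K(Q)$ to $T^{10}$, which has codimension $10\kappa$. Therefore
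\begin{equation}\label{eq:low}
n_+(K(Q'))\ge48m-10\kappa .
\end{equation}

Next, we bound the contribution of one product. For $w\in\R^5$, the $10\times10$ matrix $K(w)$ represents the bilinear form $(\omega,\omega')\mapsto-\omega\wedge\omega'\wedge w$ on $\Lambda^2\R^5$. If $w\ne0$, its kernel contains the four-dimensional space $w\wedge\R^5$. Thus $K(w)$ has rank at most $6$. A product of two linear forms is a difference of two squares, so the hypothesis gives vectors $w_r\in\R^5$ and $f_r,g_r$ with
\[
K(Q')=\sum_{r=1}^L K(w_r)\otimes(f_rf_r^T-g_rg_r^T).
\]
Consequently,
\[
n_+(K(Q'))\le\sum_{r=1}^L\big(n_+(K(w_r))+n_+(-K(w_r))\big)\le6L .
\]
Comparison with \eqref{eq:low} completes the proof.
\end{proof}

\begin{corollary}\label{cor:h}
Every algorithm that computes $x^*y$ and $\|y\|^2-\|x\|^2$ from $x,y\in\HH^m$ has worst-case cost at least $8m$. For even $m$, the minimum is exactly $8m$.
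\end{corollary}
\begin{proof}
Since $d^2h_a=2h_a$, Lemma \ref{lem:hess} and Theorem \ref{thm:inertia} with $Q=C$ and $\kappa=0$ give the lower bound. The loop of Algorithm \ref{alg:new} attains it for even $m$.
\end{proof}

Corollary \ref{cor:h} does not yet apply to the rotation, which depends only on the direction of $h$. An algorithm for $(c,s)$ need not compute $h$, and the second differentials of its outputs supply only four of the five forms. We shall find the fifth form in a denominator, by using the discontinuity of the rotation at $h=0$.

\begin{theorem}\label{thm:main}
Let $m\ge2$, and let $L(m)$ be the minimum worst-case cost of an algorithm that computes $(c,s)$ from $x,y\in\HH^m$ alone. Then
\[
8m-8\le L(m)\le16\lceil m/2\rceil+13\le8m+21 .
\]
More precisely, every algorithm that returns $s$ whenever $\|y\|>\|x\|$ costs at least $8m-8$ on a nonempty open set of such inputs.
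\end{theorem}
\begin{proof}
Algorithm \ref{alg:new} gives the upper bound. For the lower bound, fix an algorithm that returns $s$ whenever $h_4>0$. On this half-space, \eqref{eq:cs} gives $s=S(h)$, where $S$ is smooth and homogeneous of degree zero. Conversely,
\[
h/\|h\|=\big(2s\sqrt{1-|s|^2},\ 1-2|s|^2\big).
\]
Hence $dS(h)$ has rank four, and the gradients of the components of $S$ span $h^\perp\subset\R^5$.

We first introduce coordinates near a zero of $h$. Let $z^0=(x^0,y^0)$ consist of the first two unit vectors of $\HH^m$. Then $h(z^0)=0$, and by Lemma \ref{lem:cliff} the gradients $2C_az^0$ are nonzero and orthogonal. We can therefore choose a linear map $\pi:\R^{8m}\to\R^{8m-5}$ such that $z\mapsto(\pi z,h(z))$ has an analytic inverse $\psi$ near $z^0$. Take a small open ball $B$ of pairs $(\zeta,v)\in\R^{8m-5}\times\R^5$, with $\zeta$ close to $\pi z^0$ and $v_4>0$. For small $\eps_0>0$, the set
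\[
\Omega=\{\psi(\zeta,\eps v):(\zeta,v)\in B,\ 0<\eps<\eps_0\}
\]
is open, and $h_4>0$ on it.

We claim that, after passing to a smaller ball and decreasing $\eps_0$, the set $\Omega$ is regular and every operand $g$ on its path is either identically zero or of the form
\begin{equation}\label{eq:puiseux}
g(\psi(\zeta,\eps v))=\eps^\alpha\varphi(\zeta,v,t),\qquad t=\eps^{1/l},
\end{equation}
where $\alpha$ is rational, $l$ is a positive integer, and $\varphi$ is analytic and nowhere zero for $(\zeta,v)\in B$ and $|t|<\eps_0^{1/l}$. We argue along the path. Apart from the nonvanishing of $\varphi$, the inputs and the constants have the form \eqref{eq:puiseux}. So does any linear combination of functions of this form, once $l$ is replaced by a suitable common multiple. If the resulting $\varphi$ is not identically zero, we divide out the largest possible power of $t$. Then $\varphi(\cdot,\cdot,0)$ is nonzero at some point, and we shrink $B$ and $\eps_0$ around that point until $\varphi$ has no zero. The operand now has a constant sign, which fixes any branch taken on it. Products, quotients and square roots of such operands are again zero or of the form \eqref{eq:puiseux}. Since the tree is finite, the claim follows.

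Next, we show that some denominator has $\alpha\ne0$. Suppose otherwise. Then every denominator has a finite nonzero limit as $\eps\to0$. The input tends to $\psi(\zeta,0)$, which does not depend on $v$. By induction along the path, every operand has a finite limit that does not depend on $v$. But the output is $S(\eps v)=S(v)$, which is not constant on any open set of vectors $v$. This is a contradiction.

Fix an operand $g$ with $\alpha\ne0$ and a point $(\zeta,v)\in B$. Let $L$ be the cost on $\Omega$, and put
\[
z_\eps=\psi(\zeta,\eps v),\qquad T_\eps=\ker dh(z_\eps).
\]
The subspace $T_\eps$ has codimension $5$. Let $\mathcal V_\eps$ be the span of the $L$ products given by Lemma \ref{lem:hess} at $z_\eps$, restricted to $T_\eps$. For a smooth function $f(z)=\hat f(\pi z,h(z))$ and $\eta\in T_\eps$, the chain rule gives
\begin{equation}\label{eq:chain}
d^2f(z_\eps)(\eta)=\hat f_{\zeta\zeta}(\pi\eta,\pi\eta)+2(\nabla_h\hat f)^Th(\eta).
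\end{equation}
Applying \eqref{eq:chain} to the four components of $s$, we obtain
\begin{equation}\label{eq:four}
(n^Th)|_{T_\eps}\in\mathcal V_\eps\qquad\text{for all }n\in v^\perp .
\end{equation}

We now apply \eqref{eq:chain} to $g$. Differentiating \eqref{eq:puiseux} with respect to $\zeta$, $v$ and $\eps$ yields
\[
\hat g_{\zeta\zeta}=\eps^\alpha\varphi_{\zeta\zeta},\qquad
\nabla_h\hat g=\eps^{\alpha-1}\nabla_v\varphi,\qquad
v^T\nabla_h\hat g=\eps^{\alpha-1}\Big(\alpha\varphi+\frac tl\,\varphi_t\Big).
\]
The last two formulas show that $b=\nabla_v\varphi(\zeta,v,0)$ satisfies
\begin{equation}\label{eq:b}
v^Tb=\alpha\,\varphi(\zeta,v,0)\ne0 .
\end{equation}
Define a quadratic form on the whole of $\R^{8m}$ by
\[
F_\eps(\eta)=\nabla_v\varphi(\zeta,v,t)^Th(\eta)+\frac\eps2\,\varphi_{\zeta\zeta}(\zeta,v,t)(\pi\eta,\pi\eta).
\]
It agrees with $\frac12\eps^{1-\alpha}d^2g(z_\eps)$ on $T_\eps$, so its restriction lies in $\mathcal V_\eps$. Moreover, $F_\eps\to b^Th$ as $\eps\to0$.

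By \eqref{eq:b}, the $a$-th unit vector of $\R^5$ can be written as $n_a+\lambda_ab$ with $n_a\in v^\perp$. The five forms $n_a^Th+\lambda_aF_\eps$ tend to $h_a$, and by \eqref{eq:four} their restrictions to $T_\eps$ lie in $\mathcal V_\eps$. For small $\eps$, Theorem \ref{thm:inertia} with $\kappa=5$ gives $6L\ge48m-50$. Since $L$ is an integer, $L\ge8m-8$.
\end{proof}

\begin{remark}
The coefficient $8$ does not depend on how the rotation is normalized. Suppose that an algorithm returns any unitary $2\times2$ quaternion matrix that orthogonalizes $[x,y]$. For $h_4>0$, the Gram matrix has distinct eigenvalues, so the returned matrix differs from $G$ only by the order of its columns and by unit right factors. Its column $(g_1,g_2)^T$ with $|g_2|>|g_1|$ gives $s=g_1\bar g_2/|g_2|$ at a cost independent of $m$. Hence such an algorithm also has worst-case cost at least $8m-O(1)$.
\end{remark}

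\section{Inner products and column updates}\label{sec4}

In this section, we consider two related tasks. The first is the computation of $x^*y$ alone. The following theorem shows that Corollary \ref{cor:h} fails when the fifth form is omitted.

\begin{theorem}\label{thm:15}
The inner product $x^*y$ of $x,y\in\HH^m$ can be computed at cost $15\lceil m/2\rceil$, without divisions, square roots or branching.
\end{theorem}
\begin{proof}
Take a $4\times5$ matrix whose rows form an orthonormal basis of $(1,1,1,1,1)^\perp$, and regard its columns as quaternions $p_1,\ldots,p_5$. Then
\[
\sum_\mu p_\mu=0,\qquad |p_\mu|^2=\frac45,\qquad \sum_\mu\langle p_\mu,q\rangle p_\mu=q\quad(q\in\HH).
\]
For $x,y\in\HH$, put $x_0=\re x$, $\xi=\im x$, $X_{\mu\nu}=\langle p_\mu,\xi p_\nu\rangle$ and $Y_\mu=\langle p_\mu,y\rangle$. We claim that
\begin{equation}\label{eq:15}
2\bar xy=\sum_{\mu<\nu}(p_\mu+p_\nu)(X_{\mu\nu}+Y_\mu-Y_\nu)^2-5\sum_\mu p_\mu\Big(Y_\mu-\frac{x_0}5\Big)^2 .
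\end{equation}
Since $X_{\mu\nu}=-X_{\nu\mu}$, the right side equals $\sum_\mu F_\mu p_\mu$, where
\[
F_\mu=\sum_\nu(X_{\mu\nu}+Y_\mu-Y_\nu)^2-5\Big(Y_\mu-\frac{x_0}5\Big)^2 .
\]
The properties of the $p_\mu$ give $\sum_\nu X_{\mu\nu}=0$ and
\[
\sum_\nu X_{\mu\nu}^2=\frac45|\xi|^2,\qquad
\sum_\nu X_{\mu\nu}Y_\nu=\langle p_\mu,\xi y\rangle,\qquad
\sum_\nu(Y_\mu-Y_\nu)^2=5Y_\mu^2+|y|^2 .
\]
Thus $F_\mu=2\langle p_\mu,\bar xy\rangle+\frac45|\xi|^2+|y|^2-\frac15x_0^2$. The last three terms do not depend on $\mu$, and \eqref{eq:15} follows.

Formula \eqref{eq:15} contains $15$ squares of real linear forms. For two rows $(x,y)$ and $(x',y')$, we subtract \eqref{eq:15} at $(x',-y')$ from \eqref{eq:15} at $(x,y)$. This expresses $2(\bar xy+\bar x'y')$ by $15$ differences of squares, each of which is one product.
\end{proof}

\begin{remark}
Implementations of the one-sided Jacobi method often carry the column norms from step to step \cite{dr}. If the squared norms are supplied as additional inputs, Theorem \ref{thm:15} generates the rotation at cost $15\lceil m/2\rceil+13$. Hence the assumption in Theorem \ref{thm:main} that only the columns are given cannot be dropped. We also note that \eqref{eq:15} uses fixed irrational coefficients, which are free in our model.
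\end{remark}

The lower bounds of this section rest on the following lemma.

\begin{lemma}\label{lem:rank}
If $C_0,C_1,C_2,C_3$ lie in the span of $R$ real matrices of rank at most one, then $R\ge40m/3$.
\end{lemma}
\begin{proof}
By hypothesis, there are real linear forms $f_r,g_r$ and quaternions $w_r$ such that
\[
\beta(z,z'):=x^*y'+x'^*y=\sum_{r=1}^Rf_r(z)g_r(z')w_r .
\]
The forms $g_r$ span a space of dimension $8m$, since $C_0$ is invertible. For $Z=(z_0,\ldots,z_3)\in(\R^{8m})^4$, put $\gamma_r=\sum_bf_r(z_b)e_b$. Then
\begin{equation}\label{eq:two}
\sum_b\beta(z_b,z')e_b=\sum_rg_r(z')\,w_r\gamma_r,\qquad
\sum_be_b\beta(z_b,z')=\sum_rg_r(z')\,\gamma_rw_r .
\end{equation}
Let $\mathcal N$ and $\mathcal N'$ be the spaces of all $Z$ for which the first and the second expression, respectively, is real for every $z'$. We claim that $\dim\mathcal N=16m$ and $\mathcal N\cap\mathcal N'=0$.

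The conditions separate by rows, so we may take $m=1$ and $z_b=(x_b,y_b)\in\HH^2$. We have $4\re(pq)=\sum_b\bar e_bpqe_b$, and the maps $q\mapsto p'\re(pq)$ span all real linear maps of $\HH$. Hence every such map has the form $q\mapsto\sum_bp_bqe_b$. This form is unique by a dimension count, and the map is real-valued exactly when $p_b=\bar e_bp$ for some $p$. The same holds with $e_b$ and $\bar e_b$ interchanged. Treating $x'$ and $y'$ separately, we find
\begin{align*}
\mathcal N&=\Big\{Z:\ \bar x_b=\bar e_bp\text{ for some }p\text{ and all }b,\quad \sum_by_be_b=0\Big\},\\
\mathcal N'&=\Big\{Z:\ \bar y_b=e_bp'\text{ for some }p'\text{ and all }b,\quad \sum_be_b\bar x_b=0\Big\}.
\end{align*}
Thus $\dim\mathcal N=4+12$. On the intersection, $4p=0$ and $4\bar p'=0$. This proves the claim.

Consider the linear map $Z\mapsto(\im(w_r\gamma_r))_{r=1}^R$ on $\mathcal N$. If $w_r\gamma_r$ is real, then so is $\gamma_rw_r$, because the two have the same real part and the same modulus. By \eqref{eq:two}, the kernel is therefore contained in $\mathcal N\cap\mathcal N'=0$. The image lies in
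\[
\Big\{(\eta_r)\in(\im\HH)^R:\ \sum_rg_r(z')\eta_r=0\text{ for all }z'\Big\},
\]
which has dimension $3(R-8m)$. Hence $3(R-8m)\ge16m$.
\end{proof}

\begin{corollary}\label{cor:ip}
Every algorithm that computes $x^*y$ from $x,y\in\HH^m$ has worst-case cost at least $20m/3$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:hess}, the forms $h_0,\ldots,h_3$ lie in the span of $L$ products, where $L$ is the cost on a regular set. The matrix of each product is a sum of two matrices of rank at most one. Lemma \ref{lem:rank} gives $2L\ge40m/3$.
\end{proof}

The second task is the update \eqref{eq:update} for a given rotation. Here we use a narrower model. A \emph{linear scheme} of length $L$ performs $L$ steps. Step $r$ multiplies a fixed linear combination of the entries of $z$ and the earlier results by a coefficient $\lambda_r(c,s)$. The outputs are fixed linear combinations of the entries of $z$ and the results. The coefficients are supplied free of charge, and they are continuously differentiable on a nonempty open subset of $\{c^2+|s|^2=1,\ c>0\}$, on which the scheme must be correct.

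\begin{theorem}\label{thm:update}
The update \eqref{eq:update} has a linear scheme of length $16m$, valid for all rotations, whose coefficients are linear in $(c,s)$. Every linear scheme for \eqref{eq:update} has length at least $40m/3$.
\end{theorem}
\begin{proof}
Write $C(q)=\sum_aq_aC_a$ for $q\in\R^5$. With $q=(s,c)$, the update is $z\mapsto C_4C(q)z$, and $C_4$ only changes signs. For one row, the first identity of Theorem \ref{thm:16} gives $C(q)=\sum_{r=1}^{16}\lambda_r(q)\ell_r\ell_r^T$ with fixed $\ell_r\in\R^8$ and linear $\lambda_r$. This is the required scheme.

Conversely, let $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_L)$. The matrix of a linear scheme has the form $M_0+M_1(I-\Lambda M_2)^{-1}\Lambda M_3$, where $M_0,\ldots,M_3$ are fixed and $M_2$ is strictly lower triangular. Its partial derivative with respect to each $\lambda_r$ has rank at most one. Differentiating along the sphere at a point $q^0$, we see that $\{C(q):q\perp q^0\}$ lies in the span of $L$ matrices of rank at most one. Let $n$ be the unit vector in the direction of $q^0+(0,0,0,0,1)$. By Lemma \ref{lem:cliff},
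\[
C(n)C(q)C(n)=C\big(2(n^Tq)n-q\big).
\]
Hence conjugation by $C(n)$ maps $\{C(q):q\perp q^0\}$ onto the span of $C_0,\ldots,C_3$, and Lemma \ref{lem:rank} applies.
\end{proof}

Table \ref{tab} collects the bounds. Its second column counts the multiplications in the formulas of \cite{mb}, where $40$ is the number of nonzero entries in the real counterpart of a generic $G$. In total, generating a rotation and applying it to the two columns drops from $88m+O(1)$ to $24m+O(1)$. The iterates are the same in exact arithmetic.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|c|c|c|}
\hline
Task & Formulas of \cite{mb} & Upper bound & Lower bound\\ \hline
$(c,s)$ from the two columns, $m\ge2$ & $48m+O(1)$ & $16\lceil m/2\rceil+13$ & $8m-8$\\
$x^*y$ and $\|y\|^2-\|x\|^2$ & $48m+O(1)$ & $16\lceil m/2\rceil$ & $8m$\\
$x^*y$ alone & $16m$ & $15\lceil m/2\rceil$ & $20m/3$\\
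Update by a linear scheme & $40m$ & $16m$ & $40m/3$\\ \hline
\end{tabular}
\caption{Numbers of real multiplications, divisions and square roots.}\label{tab}
\end{table}

\section{Conclusions}\label{sec5}

We have shown that generating a quaternion Jacobi rotation from two columns of length $m$, with no other input, has multiplicative complexity $8m+O(1)$, even when divisions, square roots and branching are allowed. For even $m$, the five quadratic forms that determine the rotation have complexity exactly $8m$. The optimal leading constants for the inner product and for the column update are not determined here. Our bounds place them in $[20/3,\,15/2]$ and, for linear schemes, in $[40/3,\,16]$.

These results concern one step in exact arithmetic. They do not cover work shared between steps or columns stored in scaled form. Since additions are not counted and rounding errors are not analyzed, we make no claim about running time or accuracy in floating-point arithmetic.

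\end{document}
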